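# Limits of Compact Robust Counterparts for Signed Budget Uncertainty beyond Binary Variables

Claude

*Autonomous unpublished manuscript*

A linear constraint with signed budget uncertainty has a robust counterpart of constant size when its uncertain coefficients multiply binary variables. We determine how far this extends. Let $r$ of the variables range over $\{0,\dots,q\}$, let the others be binary, and let the right-hand side be variable. For every nondegenerate signed budget set and every $q\ge2$, the smallest exact mixed-binary linear counterpart has size $\Theta(r+1)$. For $q\ge3$, the lower bound survives unbounded auxiliary integer variables and arbitrary convex constraints: the number of linear forms through which the original variables enter, plus the number of auxiliary integer variables, is $\Omega(r)$. For $q=2$, this stronger bound holds for equal interval widths and a budget bounded away from its extremes, but it fails in general. If all $n$ variables have a sufficiently large range, the standard dual counterpart is optimal in this measure up to an additive 2. Finally, for suitable data, one continuous variable among $n-1$ binary variables forces $n-1$ inequalities in every linear counterpart. All lower bounds allow arbitrary real coefficients in the counterpart.

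*Key words:* Robust Optimization, Signed Budget Uncertainty, Mixed-Integer Formulations, Lower Bounds

---

## 1. Introduction

The usual way to handle a robust linear constraint is to dualize its worst case. For the budget set of Bertsimas and Sim (2004), and for most of its relatives, the resulting robust counterpart (RC) has a constant number of new variables and constraints for each uncertain coefficient.

Bertsimas, de Moor, den Hertog, and Donnini (2026) showed that this overhead can disappear. Their *signed budget uncertainty set* confines each coefficient to an interval, and the sum of the coefficients to another. If the coefficients multiply binary variables, two new variables and two new constraints suffice, however many coefficients there are. Their work builds on Kerkkamp (2014), Goerigk and Lendl (2021), and Yaman (2023). They ask whether it extends to general integer or continuous variables.

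A negative answer must exclude every reformulation, including those that exploit integrality in unexpected ways. Such reformulations exist. For example, any system of integer equations in bounded integer variables can be merged into one equation with large coefficients (Bradley 1971; see also Poirion et al. 2016).

The known lower bounds for formulations do not settle the question. Chvátal and Hammer (1977) and Kaibel and Weltge (2015) count inequalities but forbid auxiliary variables. Hrubeš and Talebanfard (2021) allow continuous auxiliary variables and obtain lower bounds by counting, for sets that are not explicit. Hildebrand et al. (2017) and Cevallos et al. (2018) bound the number of integer variables for polytopes without small linear extensions, and the midpoint lemma of Lubin et al. (2022) does so for nonconvex sets. A robust linear constraint is convex, and here it has a small linear extension, so these last results give no bound.

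We prove linear lower bounds in a model where the integrality of the original variables is free and auxiliary variables are allowed. To our knowledge, they are the first lower bounds on the size of RCs for signed budget uncertainty. They concern exact RCs of one constraint with a variable right-hand side, for sets that are nondegenerate in the sense of Section 2.1.

Our contributions are as follows.

- With $r$ general integer variables and any number of binary variables, we give a mixed-binary linear RC of size $O(r+1)$. For every nondegenerate set, this order is optimal among mixed-binary linear RCs as soon as the integer variables take three values.
- With four or more values, the bound $\Omega(r)$ holds even for mixed-integer convex RCs with unbounded auxiliary integer variables. It then counts only those integer variables and the linear forms in the original variables. When all variables have a large range, we determine the optimum up to an additive 2.
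- Four values is the exact threshold for this stronger statement. With three values it holds for equal widths and balanced budgets, but the unit simplex has a convex quadratic RC that violates it.
- For suitable data, a single continuous variable among binary variables forces linearly many inequalities in every linear RC.

The main tool is an extrapolation lemma (Lemma 5). It shows that a small mixed-integer convex formulation that accepts many pairs of points with integer midpoints must also accept many integer extrapolations from those midpoints.

*Outline* Section 2 defines the model and gives the upper bound. Section 3 states the lower bounds for integer variables, and Section 4 treats a continuous variable. Section 5 concludes. The proofs are in the appendices.

*Notation* We write $[n]=\{1,\dots,n\}$ and $(\alpha)_+=\max\{0,\alpha\}$. Sets are calligraphic, and $\mathbf e_j$ is the $j$th unit vector.

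## 2. Robust Mixed-Integer Optimization with General Integer Variables

### 2.1. Signed Budget Uncertainty Sets

Given $a_\Sigma^-\le a_\Sigma^+$, the signed budget uncertainty set is

$$\mathcal U=\Big\{\mathbf a \;\Big|\; a_j\in[a_j^-,a_j^+],\ j\in[n],\ \sum_{j\in[n]}a_j\in[a_\Sigma^-,a_\Sigma^+]\Big\}.\tag{1}$$

Define the *widths* $\delta_j=a_j^+-a_j^-$ and the *budget* $\Delta=a_\Sigma^+-\sum_j a_j^-$. Write $\delta(\mathcal S)=\sum_{j\in\mathcal S}\delta_j$ and $D=\delta([n])$.

We call $\mathcal U$ *nondegenerate* if all widths are positive and $0<\Delta<D$, and we assume this throughout. If $\Delta=0$ or $\Delta\geq D$, the worst case for $\mathbf x\ge\mathbf 0$ is a fixed scenario and no reformulation is needed.

We study the constraint

$$f(\mathbf x):=\max_{\mathbf a\in\mathcal U}\mathbf a^\top\mathbf x\le t,\tag{2}$$

where $t\in\mathbb R$ stands for the deterministic part $\beta-\mathbf b^\top\mathbf y$. Except in Section 4, $\mathbf x$ ranges over

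$$\mathcal X=\{0,\dots,q\}^r\times\{0,1\}^{n-r},\qquad q\ge2 .$$

The worst case is a continuous knapsack problem, whose value has two standard expressions.

**LEMMA 1.** *For $\mathbf x\ge\mathbf 0$,*

$$f(\mathbf x)-(\mathbf a^-)^\top\mathbf x=\int_0^\infty\min\{\Delta,\delta(\{j\mid x_j>\tau\})\}\,d\tau=\min_{\theta\ge0}\Big\{\Delta\theta+\sum_{j\in[n]}\delta_j(x_j-\theta)_+\Big\}.\tag{3}$$

*The last minimum is attained in $\{0,x_1,\dots,x_n\}$, and some worst-case scenario has sum $a_\Sigma^+$.*

*Proof* See Appendix A.1. □

### 2.2. Robust Counterparts and Their Size

**DEFINITION 1.** An *RC* of (2) is a system

$$(\mathbf W\mathbf x,t,\mathbf w,\mathbf z)\in\mathcal C,\qquad \mathbf w\in\mathbb R^p,\quad \mathbf z\in\mathbb Z^k,\tag{4}$$

with $\mathbf W\in\mathbb R^{m\times n}$ and $\mathcal C$ convex, such that for all $\mathbf x\in\mathcal X$ and $t\in\mathbb R$ it has a solution $(\mathbf w,\mathbf z)$ if and only if $f(\mathbf x)\le t$. Its *dimension* is $m+k$.

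A *linear RC* is a finite system of linear equations and inequalities in $(\mathbf x,t,\mathbf w,\mathbf z)$ with the same property. Its *size* is its number of constraints plus $p+k$. It is *mixed-binary* if $\mathbf z$ is restricted to $\{0,1\}^k$.

A linear RC is an RC whose dimension is at most its size: take the coefficient matrix of $\mathbf x$ as $\mathbf W$. Lower bounds on the dimension therefore apply to the size. They charge nothing for continuous auxiliary variables, or for the convex constraints that define $\mathcal C$.

Membership in $\mathcal X$ is free, and nothing is required of an RC outside $\mathcal X$. In particular, an RC for a given $q$ is also one for every smaller $q$. The standard dual RC has dimension $n$. The binary RC of Bertsimas et al. (2026, Theorem 1) is mixed-binary linear and has constant size.

### 2.3. Compact Robust Counterpart

The binary variables remain free of charge when general integer variables are present.

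**THEOREM 1.** *For every $q$, the following system is a mixed-binary linear RC of (2):*

$$\begin{aligned}
&(\mathbf a^-)^\top\mathbf x+\Delta\theta+\sum_{j\le r}\delta_j\mu_j+w\le t,\\
&\mu_j\ge x_j-\theta,\quad \mu_j\ge0,\qquad j\in[r],\\
&w\ge\sum_{j>r}\delta_jx_j-Dv,\quad w\ge0,\quad \theta\ge v,\quad v\in\{0,1\}.
\end{aligned}$$

*It has $r+3$ auxiliary variables, $2r+4$ constraints, and dimension at most $r+3$.*

*Proof* See Appendix A.2. □

The idea is that the threshold $\theta$ in (3) can be taken to be an integer. The binary variables then matter only through whether $\theta=0$, and $v$ records this.

## 3. Lower Bounds for General Integer Variables

### 3.1. Four or More Values

Our main result applies to every nondegenerate set and every RC.

**THEOREM 2.** *If $q\ge3$, every RC of (2) has dimension at least $r/100-2$.*

*Proof* See Appendix B.5. □

The difficulty is that an RC may place the feasible points arbitrarily close to the boundary of $\mathcal C$, so there is no margin in which to perturb them. We create a margin by averaging. Many pairs of feasible points share an integer midpoint, and a parity argument shows that, on a large part of them, the auxiliary integer variables also have an integer average. This average lies deep in $\mathcal C$ relative to the points that produced it. If the dimension is small, many of those points are close together. Their differences can then be added to the average without leaving $\mathcal C$, and this yields an infeasible point that the RC accepts.

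A variable right-hand side is not always needed for the bound.

**EXAMPLE 1.** Let $n$ be a multiple of 4, let $a_j\in[0,2]$ with $\sum_ja_j=n$, and consider the robust knapsack constraint $f(\mathbf x)\le 5n/2$ on $\{0,1,2,3\}^n$. Fix $n/4$ variables at 3 and $n/4$ at 2. By (3), the constraint then holds exactly when none of the remaining variables equals 3. Proposition 2 in Appendix B.5 shows that every formulation of this one constraint has dimension at least $n/96-1/8$.

For large ranges, the method gives the correct leading constant.

**THEOREM 3.** *Let $r=n\ge2$. For every nondegenerate $\mathcal U$ there is a $q_0$ such that, for $q\ge q_0$, every RC of (2) has dimension at least $n-2$.*

*Proof* See Appendix B.6. □

### 3.2. Three Values

Three values already suffice for a linear lower bound, under either of two further assumptions.

**THEOREM 4.** *Let $q\ge2$.*

*(a) Every mixed-binary linear RC of (2) with $M$ inequalities and $k$ binary variables satisfies $M+k\ge(r-1)/64$. Here $M$ includes bounds on continuous auxiliary variables, while equations and continuous variables are not counted.*

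*(b) If all widths are equal, every RC of (2) has dimension at least $N_0/300-2$, where*
$$N_0=\min\{r,\ \lfloor\Delta/\delta_1\rfloor,\ \lfloor(D-\Delta)/\delta_1\rfloor\}.$$

*Proof* See Appendices C.1 and C.2. □

Part (b) uses the same averaging as Theorem 2. It gives $\Omega(r)$ whenever $\Delta/D$ is bounded away from 0 and 1. This includes the sets obtained from the Central Limit Theorem for identically distributed coefficients (Bertsimas et al. 2026, Section 4.1).

Part (a) needs another argument. Its hard case is $\{0,1\}^N$ inside $\{0,1,2\}^N$, where distinct feasible points have no integer midpoint. We write $\mathbf x=\mathbf u+\mathbf v$ with binary $\mathbf u$ and $\mathbf v$, which turns feasibility into set disjointness, and count rectangles.

Combining Theorems 1, 2, and 4(a) gives the optimal order.

**COROLLARY 1.** *For every nondegenerate $\mathcal U$ and every $q\ge2$, the smallest mixed-binary linear RC of (2) has size $\Theta(r+1)$. For $q\ge3$, the same holds for the smallest linear RC with general integer auxiliary variables. The implied constants are absolute.*

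Some assumption is necessary in Theorem 4, because Theorem 2 is false for $q=2$.

**PROPOSITION 1.** *Let $r=n\geq2$ and $q=2$, and let $\mathcal U$ be the unit simplex, given by $a_j\in[0,1]$ and $\sum_ja_j=1$. Then (2) has an RC of dimension $O(n^{2/3}\log n)$ with linear and convex quadratic constraints.*

*Proof* See Appendix C.3. □

## 4. A Lower Bound for One Continuous Variable

If the first $r$ variables are continuous on $[0,q]$, the lower bounds above still apply, since an RC must be correct at the integer points. However, the upper bound of Theorem 1 fails even for one such variable.

**THEOREM 5.** *Let $\mathcal X=\{0,1\}^{n-1}\times[0,1]$ with $n\ge2$. Let $\nu$ be the number of distinct subset sums of $\delta_1,\dots,\delta_{n-1}$ in $[\Delta-\delta_n,\Delta]$. Every linear RC of (2) with $M$ inequalities satisfies $2^M\ge\nu$, however many equations, continuous variables, and general integer variables it has. In particular, $\delta_j=2^{j-1}$ and $\Delta=2^{n-1}$ force $M\ge n-1$.*

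*Proof* See Appendix D. □

Here the binary variables determine how much budget is left for the last coefficient, and hence the slope of $f$ in $x_n$. Auxiliary integer variables can translate the pieces of a linear formulation, but they cannot create new slopes.

## 5. Conclusions

The constant-size RC for signed budget uncertainty depends on the variables being binary. For mixed-binary linear RCs, each general integer variable adds a constant to the optimal size, for every nondegenerate set. With four or more values, unbounded auxiliary integer variables and convex constraints do not lower this order.

One case is left open. For $q=2$ and arbitrary data, we do not prove a linear lower bound for linear RCs with general integer auxiliary variables. By Proposition 1, such a proof would have to use linearity. Our bounds also say nothing about approximate RCs, or about reformulations that exploit the other constraints of a particular problem.

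## Appendix A: Proofs for the Compact Robust Counterpart

### A.1. Proof of Lemma 1

Write $\mathbf a=\mathbf a^-+\boldsymbol\gamma$ with $\mathbf a\in\mathcal U$. Then

$$\boldsymbol\gamma^\top\mathbf x=\int_0^\infty\sum_{j:\,x_j>\tau}\gamma_j\,d\tau,$$

and the integrand is at most the minimum in (3). Now raise the $\gamma_j$ from 0 toward $\delta_j$, in order of decreasing $x_j$, until their sum is $\Delta$. This gives equality for every $\tau$. The resulting scenario has sum $a_\Sigma^+$, so it lies in $\mathcal U$.

The last expression in braces in (3) equals

$$\int_0^\theta\Delta\,d\tau+\int_\theta^\infty\delta(\{j\mid x_j>\tau\})\,d\tau.$$

This is at least the integral in (3). Equality holds at the smallest $\theta\ge0$ with $\delta(\{j\mid x_j>\theta\})\le\Delta$, which is 0 or some $x_j$. □

### A.2. Proof of Theorem 1

Let $\sigma=\sum_{j>r}\delta_jx_j$. The binary variables contribute $\sigma(1-\theta)_+$ to the last expression in (3). Every solution of the system has $\theta\ge0$ and $w\ge\sigma(1-\theta)_+$, because $w\ge\sigma$ when $v=0$ and $\theta\ge1$ when $v=1$. Hence $f(\mathbf x)\le t$.

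Conversely, suppose $f(\mathbf x)\le t$. Take an integer minimizer $\theta$ in (3), and set $v=\min\{\theta,1\}$, $w=\sigma(1-v)$, and $\mu_j=(x_j-\theta)_+$. This solves the system. Finally, $\mathbf x$ enters only through $(\mathbf a^-)^\top\mathbf x$, $\sigma$, and $x_1,\dots,x_r$. □

## Appendix B: Proofs for Four or More Values

A *formulation* is a system of the form (4) without $t$. It *accepts* $\mathbf x\in\mathbb Z^N$ if it has a solution for that $\mathbf x$. It *describes $\mathcal F$ within $\mathcal D$* if the accepted points of $\mathcal D$ are exactly those of $\mathcal F$.

A *restriction* of an RC is a formulation obtained by fixing some variables $x_j$, shifting or reflecting the others by integers, and replacing $t$ by an affine function of $\mathbf x$. This increases the dimension by at most one. For a linear RC, it adds no constraint or auxiliary variable.

### B.1. Reduction to a Box

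**LEMMA 2.** *Let $r\ge2$ and $N=\lfloor r/2\rfloor$. Every RC has a restriction that describes $\{0,\dots,q-1\}^N$ within $\{0,\dots,q\}^N$.*

*Proof* Let $\mathcal J\subset[r]$ index the $N$ smallest of $\delta_1,\dots,\delta_r$, and let $\mathcal J'=[r]\setminus\mathcal J$. Then $\delta(\mathcal J)\le\delta(\mathcal J')$.

Suppose first that $\Delta\le\delta(\mathcal J')$. Fix $x_j=q-1$ on $\mathcal J'$ and $x_j=0$ for $j>r$. By (3),

$$f(\mathbf x)=(\mathbf a^-)^\top\mathbf x+(q-1)\Delta+\min\{\Delta,\delta(\{j\in\mathcal J\mid x_j=q\})\}.$$

Set $t=(\mathbf a^-)^\top\mathbf x+(q-1)\Delta$. Then (2) holds exactly when no free variable equals $q$.

Otherwise, $\Delta>\delta(\mathcal J)$. Fix every variable outside $\mathcal J$ at 1, and let $\mathcal Z=\{j\in\mathcal J\mid x_j=0\}$. By (3),

$$\begin{aligned}f(\mathbf x)-(\mathbf a^-)^\top\mathbf x&=\min\{\Delta,D-\delta(\mathcal Z)\}+\sum_{j\in\mathcal J}\delta_j(x_j-1)_+\\&=\min\{\Delta+\delta(\mathcal Z),D\}+\sum_{j\in\mathcal J}\delta_j(x_j-1).\end{aligned}$$

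Set $t=(\mathbf a^-)^\top\mathbf x+\Delta+\sum_{j\in\mathcal J}\delta_j(x_j-1)$. Since $\Delta<D$, (2) holds exactly when $\mathcal Z=\emptyset$. Replacing each free $x_j$ by $q-x_j$ completes the proof. □

### B.2. Integer Averages

The next proof uses the parity exchange of Eisenbrand and Shmonin (2006), applied to fractional masses.

**LEMMA 3.** *Let $\mathcal G$ be a nonempty finite set and let $\boldsymbol\zeta:\mathcal G\to\mathbb Z^k$. There is a probability distribution $\lambda$ on $\mathcal G$ such that $\lambda(y)\le2^k/|\mathcal G|$ for all $y$ and $\mathbb E_\lambda\boldsymbol\zeta\in\mathbb Z^k$.*

*Proof* Let $\mathcal Z$ be the finite set of integer points in $\operatorname{conv}\boldsymbol\zeta(\mathcal G)$. Consider the nonnegative matrices $\pi$ on $\mathcal G\times\mathcal Z$ with

$$\sum_{\mathbf z}\pi(y,\mathbf z)=1\quad(y\in\mathcal G),\qquad\sum_y\pi(y,\mathbf z)\big(\boldsymbol\zeta(y)-\mathbf z\big)=\mathbf 0\quad(\mathbf z\in\mathcal Z).$$

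They form a compact set, which contains the matrix with $\pi(y,\boldsymbol\zeta(y))=1$. Write $\pi_{\mathbf z}=\sum_y\pi(y,\mathbf z)$ for the column masses, and choose $\pi$ to minimize $\sum_{\mathbf z}\pi_{\mathbf z}\|\mathbf z\|_2^2$.

Suppose two distinct columns $\mathbf z\equiv\mathbf z'\pmod 2$ have positive mass. Remove a small mass $\varepsilon$ from each, proportionally to its entries, and add both removed parts to the column $(\mathbf z+\mathbf z')/2\in\mathcal Z$. The equations still hold, and the objective falls by $\varepsilon\|\mathbf z-\mathbf z'\|_2^2/2$. This contradicts the choice of $\pi$.

Thus at most $2^k$ columns have positive mass, and one has $\pi_{\mathbf z}\ge|\mathcal G|/2^k$. Take $\lambda=\pi(\cdot,\mathbf z)/\pi_{\mathbf z}$. □

### B.3. Short Differences at the Mean

We use two facts from convex geometry, in which $\circ$ denotes the polar.

1. Every convex body $\mathcal K$ has an interior point $\mathbf s$, its Santaló point, such that $(\mathcal K-\mathbf s)^\circ$ has its centroid at the origin (Schneider 2014, Section 10.5).
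2. If a convex body $\mathcal L\subset\mathbb R^d$ has its centroid at the origin, then $\operatorname{vol}(\mathcal L\cap-\mathcal L)\ge2^{-d}\operatorname{vol}\mathcal L$ (Milman and Pajor 2000).

**LEMMA 4.** *Let $\mathcal C\subseteq\mathbb R^d$ be convex, let $\mathbf p:\mathcal G\to\mathcal C$ with $\mathcal G$ finite, and let $\lambda$ be a probability distribution on $\mathcal G$. Put $\mathbf c=\mathbb E_\lambda\mathbf p$. For every $T\ge1$ there is a set $\mathcal Y\subseteq\mathcal G$ with $\lambda(\mathcal Y)\ge\frac12(32T+2)^{-d}$ such that*

$$\mathbf c+T\big(\mathbf p(y)-\mathbf p(\tilde y)\big)\in\mathcal C\qquad\text{for all }y,\tilde y\in\mathcal Y.$$

*Proof* Discard the elements of probability zero, translate so that $\mathbf c=\mathbf 0$, and let $\mathcal P=\operatorname{conv}\mathbf p(\mathcal G)\subseteq\mathcal C$. If $\mathcal P$ is a point, take $\mathcal Y=\mathcal G$. Otherwise, pass to the span of $\mathcal P$, which can only decrease $d$. Then $\mathbf 0$ is interior to $\mathcal P$. Let $\mathbf s$ be the Santaló point of $\mathcal P^\circ$, and put

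$$\mathcal L=(\mathcal P^\circ-\mathbf s)^\circ,\qquad\mathcal B=\mathcal L\cap-\mathcal L.$$

The random variable $1-\mathbf s^\top\mathbf p$ is nonnegative and has mean 1, so it is at most 2 with probability at least $1/2$. In that event, $(\mathbf h-\mathbf s)^\top\mathbf p\le2$ for all $\mathbf h\in\mathcal P^\circ$. Hence $\mathbf p\in2\mathcal L$ with probability at least $1/2$.

For $\mathbf b\in\mathcal B$ and $\mathbf h\in\mathcal P^\circ$, we have

$$\mathbf h^\top\mathbf b=(\mathbf h-\mathbf s)^\top\mathbf b+(\mathbf 0-\mathbf s)^\top(-\mathbf b)\le2.$$

Hence $\mathcal B\subseteq2\mathcal P$.

Let $\varepsilon=1/(4T)$. Choose a maximal subset of $2\mathcal L$ whose points are more than $\varepsilon$ apart in the norm with unit ball $\mathcal B$. The translates of $\frac\varepsilon2\mathcal B$ centered at these points are disjoint and lie in $(2+\frac\varepsilon2)\mathcal L$. By the second fact, there are at most $2^d(1+4/\varepsilon)^d=(32T+2)^d$ of them.

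The corresponding translates of $\varepsilon\mathcal B$ cover $2\mathcal L$, so one of them contains $\mathbf p$ with probability at least $\frac12(32T+2)^{-d}$. Let $\mathcal Y$ be its preimage. Differences of its points lie in $2\varepsilon\mathcal B\subseteq\mathcal P/T$. □

### B.4. The Extrapolation Lemma

For a finite set $\mathcal F\subset\mathbb Z^N$ and $\mathbf x\in\mathbb Z^N$, let

$$\mathcal F_{\mathbf x}=\{\mathbf y\in\mathcal F\mid2\mathbf x-\mathbf y\in\mathcal F\}.$$

Then $\sum_{\mathbf x}|\mathcal F_{\mathbf x}|$ is the number of ordered pairs in $\mathcal F$ that are congruent modulo 2.

**LEMMA 5.** *Suppose a formulation of dimension at most $d$ accepts every point of $\mathcal F$, and let $T\ge1$ be an integer. There are sets $\mathcal Y_{\mathbf x}\subseteq\mathcal F_{\mathbf x}$ such that*

$$\sum_{\mathbf x}|\mathcal F_{\mathbf x}|\le2\,(128T+8)^d\sum_{\mathbf x}|\mathcal Y_{\mathbf x}|,\tag{5}$$

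*and the formulation accepts $\mathbf x+\sum_{i\in[T]}(\mathbf y^i-\tilde{\mathbf y}^i)$ for all $\mathbf y^i,\tilde{\mathbf y}^i\in\mathcal Y_{\mathbf x}$.*

*Proof* Project out the continuous auxiliary variables, so that $\mathcal C\subseteq\mathbb R^{m+k}$. For each $\mathbf y\in\mathcal F$, choose $\mathbf z(\mathbf y)\in\mathbb Z^k$ with $\mathbf p(\mathbf y):=(\mathbf W\mathbf y,\mathbf z(\mathbf y))\in\mathcal C$. Let

$$\mathcal G_{\mathbf x}=\{\mathbf y\in\mathcal F_{\mathbf x}\mid\mathbf z(\mathbf y)\equiv\mathbf z(2\mathbf x-\mathbf y)\pmod 2\}.$$

Each parity class of $\mathcal F$ splits into at most $2^k$ parts according to the parity of $\mathbf z$. Applying the Cauchy–Schwarz inequality in each class gives

$$\sum_{\mathbf x}|\mathcal G_{\mathbf x}|\ge2^{-k}\sum_{\mathbf x}|\mathcal F_{\mathbf x}|.\tag{6}$$

If $\mathcal G_{\mathbf x}=\emptyset$, put $\mathcal Y_{\mathbf x}=\emptyset$. Otherwise, apply Lemma 3 on $\mathcal G_{\mathbf x}$ to the integer-valued map

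$$\boldsymbol\zeta(\mathbf y)=\tfrac12\big(\mathbf z(\mathbf y)+\mathbf z(2\mathbf x-\mathbf y)\big).$$

We obtain a distribution $\lambda\le2^k/|\mathcal G_{\mathbf x}|$ with $\mathbf z^*:=\mathbb E_\lambda\boldsymbol\zeta\in\mathbb Z^k$. Both $\mathcal G_{\mathbf x}$ and $\boldsymbol\zeta$ are invariant under $\mathbf y\mapsto2\mathbf x-\mathbf y$. We may therefore average $\lambda$ with its reflection, which preserves the bound and $\mathbf z^*$. After this step,

$$\mathbb E_\lambda\mathbf p=(\mathbf W\mathbf x,\mathbf z^*)=:\mathbf c.$$

Let $\mathcal Y_{\mathbf x}$ be the set given by Lemma 4. Then

$$|\mathcal Y_{\mathbf x}|\ge2^{-k}|\mathcal G_{\mathbf x}|\,\lambda(\mathcal Y_{\mathbf x})\ge\tfrac12\,2^{-k}(32T+2)^{-d}|\mathcal G_{\mathbf x}|.$$

Summing over $\mathbf x$, and using (6) and $k\le d$, gives (5).

Finally, $\mathbf c+\sum_i(\mathbf p(\mathbf y^i)-\mathbf p(\tilde{\mathbf y}^i))$ is the average of $T$ points of $\mathcal C$, so it lies in $\mathcal C$. Its last $k$ coordinates are integers, and its first $m$ coordinates are $\mathbf W(\mathbf x+\sum_i(\mathbf y^i-\tilde{\mathbf y}^i))$. □

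### B.5. Proof of Theorem 2

**PROPOSITION 2.** *Every formulation that describes $\{0,1,2\}^N$ within $\{0,1,2,3\}^N$ has dimension $d\ge N/48-1/8$.*

*Proof* Apply Lemma 5 with $\mathcal F=\{0,1,2\}^N$ and $T=2$. The set $\mathcal F_{\mathbf x}$ is empty unless $\mathbf x\in\mathcal F$. For such an $\mathbf x$, let $\mathcal I=\{j\mid x_j=1\}$. Then $\mathcal F_{\mathbf x}$ consists of the $3^{|\mathcal I|}$ points of $\mathcal F$ that agree with $\mathbf x$ outside $\mathcal I$. Hence $\sum_{\mathbf x}|\mathcal F_{\mathbf x}|=5^N$.

Fix $\mathbf x$. Call a subset of $\mathcal I$ an *edge* if it is the support of a nonzero vector in

$$(\mathcal Y_{\mathbf x}-\mathcal Y_{\mathbf x})\cap\{-1,0,1\}^N.$$

No two edges, distinct or not, meet in exactly one index $j$. Otherwise, change signs so that the two vectors $\boldsymbol\xi,\boldsymbol\xi'$ both equal 1 at $j$. Then $\mathbf x+\boldsymbol\xi+\boldsymbol\xi'$ is accepted, lies in $\{0,1,2,3\}^N$, and has $j$th entry 3.

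We now use a two-coloring argument of Lovász (1979). Let $\mathcal H_0$ be a maximal subset of $\mathcal I$ that contains no edge. Suppose $\mathcal I\setminus\mathcal H_0$ contains an edge, and pick an index $j$ in it. By maximality, $\mathcal H_0\cup\{j\}$ contains an edge through $j$. The two edges meet only in $j$, which is impossible. Thus neither $\mathcal H_0$ nor $\mathcal I\setminus\mathcal H_0$ contains an edge. Let $\mathcal H$ be the larger of them.

A point $\mathbf y\in\mathcal Y_{\mathbf x}$ is determined by its entries outside $\mathcal H$ and by the set $\{j\in\mathcal H\mid y_j=2\}$. Indeed, two distinct points with the same data would produce an edge inside $\mathcal H$. Therefore

$$|\mathcal Y_{\mathbf x}|\le3^{|\mathcal I|-|\mathcal H|}\,2^{|\mathcal H|}\le6^{|\mathcal I|/2},\qquad\sum_{\mathbf x}|\mathcal Y_{\mathbf x}|\le(2+\sqrt6)^N.$$

By (5), $2\cdot264^d\ge\big(5/(2+\sqrt6)\big)^N$. The result follows from $\big(5/(2+\sqrt6)\big)^{48}>264>2^8$. □

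To prove Theorem 2, we may take $q=3$ and $r\ge2$. Lemma 2 and Proposition 2 show that the dimension of an RC is at least $(r-1)/96-9/8\ge r/100-2$. □

### B.6. Proof of Theorem 3

Let $\hat a_j=a_j^-+\delta_j\Delta/D$. By nondegeneracy, there is an $\varepsilon>0$ such that $\hat{\mathbf a}+\varepsilon(\mathbf e_i-\mathbf e_j)\in\mathcal U$ for all $i,j$. For $\mathbf x\ge\mathbf 0$, it follows that

$$\varepsilon\big(\max_jx_j-\min_jx_j\big)\le f(\mathbf x)-\hat{\mathbf a}^\top\mathbf x\le D\big(\max_jx_j-\min_jx_j\big).\tag{7}$$

For the upper bound, take a worst-case $\mathbf a$ with sum $a_\Sigma^+$. The entries of $\mathbf a-\hat{\mathbf a}$ then sum to zero, and their absolute values sum to at most $D$.

Put $\rho=\lceil D/\varepsilon\rceil$, $c=\lfloor q/2\rfloor$, and $h=\lfloor c/(\rho+2)\rfloor$. Restrict an RC by $x_n=c$ and $t=\hat{\mathbf a}^\top\mathbf x+Dh$, and let $d$ be the dimension of the restriction. By (7), it accepts all of $\mathcal F=\{c,\dots,c+h\}^{n-1}$. It accepts no point of $\{0,\dots,q\}^{n-1}$ with an entry above $c+\rho h$.

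Apply Lemma 5 with $T=\rho h+1$. Suppose some $\mathcal Y_{\mathbf x}$ contains two distinct points, so that $\mathbf x\in\mathcal F$. Choose the sign of their difference $\boldsymbol\xi$ so that $\xi_j=\|\boldsymbol\xi\|_\infty\in[h]$ for some $j$. Let $\tau=\lfloor\rho h/\xi_j\rfloor+1\le T$. Then

$$\rho h<\tau\xi_j\le(\rho+1)h.$$

The point $\mathbf x+\tau\boldsymbol\xi$ is accepted, since $T-\tau$ of the differences in Lemma 5 may be zero. It lies in $\{0,\dots,q\}^{n-1}$, and its $j$th entry exceeds $c+\rho h$. This is a contradiction.

Hence $\sum_{\mathbf x}|\mathcal Y_{\mathbf x}|\le|\mathcal F|$. By Cauchy–Schwarz, $\sum_{\mathbf x}|\mathcal F_{\mathbf x}|\ge|\mathcal F|^2/2^{n-1}$. Thus (5) gives

$$\Big(\frac{h+1}{2}\Big)^{n-1}\le2\,(128\rho h+136)^d.$$

Once $h$ is large enough in terms of $n$ and $\rho$, this forces $d\ge n-1$. The RC then has dimension at least $n-2$. □

## Appendix C: Proofs for Three Values

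We first record a normal form, which is also used in Appendix D. Consider a linear system with $M$ inequalities. Add slack variables, and eliminate the continuous auxiliary variables by applying a linear map whose kernel is the span of their columns. The system becomes

$$\boldsymbol\phi\in\{\mathbf G\mathbf s\mid\mathbf s\in\mathbb R_+^M\},\tag{8}$$

where $\mathbf G$ is a fixed matrix and $\boldsymbol\phi$ is an affine function of the remaining variables.

### C.1. Proof of Theorem 4(a)

We may take $q=2$ and $r\ge2$. By Lemma 2, it suffices to consider a mixed-binary linear formulation of $\{0,1\}^N$ within $\{0,1,2\}^N$ and to prove

$$2^k9^M\ge2^{N/10}.\tag{9}$$

Since $9<2^{3.2}$, this gives $M+k\ge N/32\ge(r-1)/64$.

By Carathéodory's theorem, (8) holds if and only if $\boldsymbol\phi$ lies in the cone of a linearly independent set $\mathcal S\subseteq[M]$ of columns of $\mathbf G$. Such a cone is defined by equations and $|\mathcal S|$ inequalities. The accepted set is therefore a union of polyhedra $\mathcal Q_{\mathbf z,\mathcal S}$, each defined by equations and at most $|\mathcal S|$ inequalities in $\mathbf x$.

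Call $(\mathbf u,\mathbf v)\in\{0,1\}^N\times\{0,1\}^N$ *disjoint* if $\mathbf u+\mathbf v\in\{0,1\}^N$. There are $3^N$ disjoint pairs, and they are exactly the pairs whose sum is accepted. Give $\mathbf u$ the weight $\omega(\mathbf u)=2^{-\|\mathbf u\|_1}$, and give a rectangle $\mathcal A\times\mathcal B$ the *cost* $(\omega(\mathcal A)\omega(\mathcal B))^{3/5}$. The rectangle of all pairs has cost $(3/2)^{6N/5}$.

Rectangle arguments for linear inequalities come from communication complexity (see, e.g., Nisan 1993). Step 2 below is the dyadic decomposition of Christ and Kiselev (2001). An exponent above $1/2$ prevents it from losing a factor that grows with $N$.

*Step 1: equations do not increase the cost.* The pairs of $\mathcal A\times\mathcal B$ that satisfy a system $\mathbf E(\mathbf u+\mathbf v)=\mathbf g$ form rectangles $\mathcal A_i\times\mathcal B_i$, one for each value of $\mathbf E\mathbf u$. The $\mathcal A_i$ are pairwise disjoint, and so are the $\mathcal B_i$. By Cauchy–Schwarz,

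$$\sum_i\big(\omega(\mathcal A_i)\omega(\mathcal B_i)\big)^{3/5}\le\Big(\sum_i\sqrt{\omega(\mathcal A_i)\omega(\mathcal B_i)}\Big)^{6/5}\le\big(\omega(\mathcal A)\omega(\mathcal B)\big)^{3/5}.$$

*Step 2: an inequality multiplies the cost by at most 8.* Consider $\boldsymbol\alpha^\top(\mathbf u+\mathbf v)\ge\gamma$ on a nonempty rectangle $\mathcal A\times\mathcal B$. Rescale the weights so that each side has weight 1. Sort the disjoint union of $\mathcal A$ and $\mathcal B$ by the keys $\boldsymbol\alpha^\top\mathbf u$ and $\gamma-\boldsymbol\alpha^\top\mathbf v$, with elements of $\mathcal B$ first in ties. The inequality holds exactly when $\mathbf v$ precedes $\mathbf u$.

We claim that the satisfying pairs inside any segment of weight $\sigma$ form a union of rectangles of total cost at most $8(\sigma/2)^{6/5}$. We use induction on the length of the segment, the empty segment being trivial.

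Choose a median element, so that the parts strictly before and strictly after it each have weight at most $\sigma/2$. The pairs with $\mathbf v$ at or before the median and $\mathbf u$ at or after it form one rectangle. The weights of its sides sum to at most $\sigma$, so its cost is at most $(\sigma/2)^{6/5}$. Every other satisfying pair lies inside one of the two parts. The total cost is thus at most

$$(\sigma/2)^{6/5}+2\cdot8(\sigma/4)^{6/5}=(1+8\cdot2^{-1/5})(\sigma/2)^{6/5}\le8(\sigma/2)^{6/5}.$$

Taking $\sigma=2$ proves the step.

Apply Steps 1 and 2 to each $\mathcal Q_{\mathbf z,\mathcal S}$. Since $\sum_{\mathcal S\subseteq[M]}8^{|\mathcal S|}=9^M$, the set of disjoint pairs is a union of rectangles of total cost at most $2^k9^M(3/2)^{6N/5}$.

*Step 3: counting pairs.* Suppose a nonempty rectangle $\mathcal A\times\mathcal B$ contains only disjoint pairs. Then there is a set $\mathcal I\subseteq[N]$ such that the vectors of $\mathcal A$ are supported in $\mathcal I$ and those of $\mathcal B$ in its complement. By Hölder's inequality,

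$$|\mathcal A|\le\omega(\mathcal A)^{3/5}\Big(\sum_{\mathbf u\in\mathcal A}\omega(\mathbf u)^{-3/2}\Big)^{2/5}\le\omega(\mathcal A)^{3/5}(1+2\sqrt2)^{2|\mathcal I|/5},$$

and similarly for $\mathcal B$. The rectangle therefore has at most $(1+2\sqrt2)^{2N/5}$ pairs per unit of cost. Hence

$$3^N\le2^k9^M(3/2)^{6N/5}(1+2\sqrt2)^{2N/5}.$$

Equivalently, $(2^k9^M)^5\ge\big(64/(27+12\sqrt2)\big)^N$. Since $64/(27+12\sqrt2)>\sqrt2$, we obtain (9). □

### C.2. Proof of Theorem 4(b)

Take $q=2$ and let $b=\lfloor N_0/16\rfloor$. We may assume $b\ge1$. Fix $x_j=1$ for $j>16b$, and put $u_j=x_j-1$ for $j\le16b$. Since $16b\,\delta_1\le\min\{\Delta,D-\Delta\}$, (3) gives

$$f(\mathbf x)=(\mathbf a^-)^\top\mathbf x+\Delta+\frac{\delta_1}{2}\Big(\sum_ju_j+\|\mathbf u\|_1\Big).$$

Replace $t$ by the same expression with $b$ in place of $\|\mathbf u\|_1$. This restriction describes the points with $\|\mathbf u\|_1\le b$ within $\{-1,0,1\}^{16b}$. Let $d$ be its dimension.

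Divide the coordinates into $b$ blocks of 16. Let $\mathcal F$ consist of the vectors in $\{-1,0,1\}^{16b}$ with exactly one nonzero entry in each block. Apply Lemma 5 with $T=1$.

If $\mathcal F_{\mathbf u}\neq\emptyset$, each block of $\mathbf u$ is either zero or one of the 32 signed unit vectors. Let $i$ be the number of zero blocks. The points of $\mathcal F_{\mathbf u}$ agree with $\mathbf u$ on its nonzero blocks and have 32 choices on each zero block. Hence $\sum_{\mathbf u}|\mathcal F_{\mathbf u}|=(32+32)^b$.

Split $\mathcal Y_{\mathbf u}$ into $2^i$ classes according to the signs used in these $i$ blocks. Suppose two points $\mathbf y,\tilde{\mathbf y}$ of one class differ in $\ell$ blocks. Then $\mathbf u+\mathbf y-\tilde{\mathbf y}$ is accepted, lies in $\{-1,0,1\}^{16b}$, and has $\ell_1$-norm $b-i+2\ell$. Thus $\ell\le i/2$.

Each class therefore has at most $2^i16^{i/2}=8^i$ points. It follows that $|\mathcal Y_{\mathbf u}|\le16^i$ and $\sum_{\mathbf u}|\mathcal Y_{\mathbf u}|\le(32+16)^b$.

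By (5), $2\cdot136^d\ge(4/3)^b$. Since $(4/3)^{18}>136>2^7$, we get $d\ge b/18-1/7$. The RC has dimension at least $d-1\ge N_0/300-2$. □

### C.3. Proof of Proposition 1

The matrix arrangement below is suggested by the disjointness protocol of Aaronson and Wigderson (2009). We replace its random evaluation point by a few fixed ones.

Here $f(\mathbf x)=\max_jx_j$. Let $\ell=\lceil n^{1/3}\rceil$ and $L=\lceil\log_2\ell\rceil$. Arrange $\mathbf x$, padded with zeros, in a matrix $\mathbf X$ with $\lceil n/\ell\rceil$ rows and $\ell$ columns.

Let $\epsilon_j^0=1$. For $c\in[L]$, let $\epsilon_j^c=\pm1$ according to the $c$th binary digit of $j-1$. For $i\ne j$, the product $\epsilon_i^c\epsilon_j^c$ takes both signs as $c$ ranges over $\{0,\dots,L\}$. Put $R=8n+2$, and define $\boldsymbol\rho^c\in\mathbb R^\ell$ by $\rho_j^c=\epsilon_j^cR^{2^j}$.

Introduce binary variables $v,v'$ and a symmetric $\ell\times\ell$ integer matrix $\mathbf S$ with entries in $[0,4n]$. Impose

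$$\begin{aligned}
&t\ge2v,\qquad t\ge v',\qquad\sum_jx_j\le2nv',\\
&S_{jj}=\sum_iX_{ij},\qquad j\in[\ell],\\
&\|\mathbf X\boldsymbol\rho^c\|_2^2\le(\boldsymbol\rho^c)^\top\mathbf S\boldsymbol\rho^c+\Lambda v,\qquad c=0,\dots,L.
\end{aligned}$$

Choose $\Lambda$ so large that the last constraints are redundant on $\mathcal X$ when $v=1$. The system is convex and has dimension $O(Ln/\ell+\ell^2)=O(n^{2/3}\log n)$.

It remains to show that, when $v=0$, the last two lines are solvable exactly for binary $\mathbf x$. The first line then gives $t\ge\max_jx_j$ as the exact condition.

If $\mathbf x$ is binary, take $\mathbf S=\mathbf X^\top\mathbf X$. Conversely, given a solution, let $\mathbf E=\mathbf S-\mathbf X^\top\mathbf X$. Its entries are integers of absolute value at most $4n$. Its diagonal is nonpositive, and $(\boldsymbol\rho^c)^\top\mathbf E\boldsymbol\rho^c\ge0$ for all $c$.

Suppose $\mathbf E\ne\mathbf 0$. The exponents $2^i+2^j$ with $i\le j$ are distinct, so there is a unique nonzero $E_{ij}$, $i\leq j$, with the largest exponent. Since $R>8n+1$, the sign of $(\boldsymbol\rho^c)^\top\mathbf E\boldsymbol\rho^c$ is that of $\epsilon_i^c\epsilon_j^cE_{ij}$. This is negative for every $c$ if $i=j$, and for some $c$ if $i\ne j$, a contradiction.

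Hence $\mathbf E=\mathbf 0$. Its diagonal gives $\sum_iX_{ij}^2=\sum_iX_{ij}$ for all $j$, so $\mathbf x$ is binary. □

## Appendix D: Proof for One Continuous Variable

Fix the binary variables, and let $\sigma=\sum_{j<n}\delta_jx_j$. By (3), $f$ is affine in $x_n\in[0,1]$, with slope

$$a_n^-+\min\{\Delta,\sigma+\delta_n\}-\min\{\Delta,\sigma\}.$$

For $\sigma\in[\Delta-\delta_n,\Delta]$, this equals $a_n^-+\Delta-\sigma$. Thus at least $\nu$ distinct slopes occur.

Write the RC in the form (8). Each facet of that cone is determined by the columns it contains, so the cone is defined by equations and at most $2^M$ inequalities. For fixed $x_1,\dots,x_{n-1}$ and $\mathbf z$, these constraints define a polyhedron in the $(x_n,t)$-plane. Their normals in that plane do not depend on the fixed values.

No equation has a nonzero normal in this plane. Otherwise each polyhedron would lie in a line, and countably many lines cannot cover the epigraph of $f$.

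Now fix the binary variables. The graph of $f$ is a segment with uncountably many points, so the polyhedron of some $\mathbf z$ contains two of them. Their midpoint is on the boundary of this polyhedron, because the points directly below it are infeasible. Some inequality with a nonzero normal is therefore tight at the midpoint, and hence at both points. Its normal is orthogonal to the segment.

Distinct slopes thus require distinct inequalities of the cone, and $\nu\le2^M$. For $\delta_j=2^{j-1}$ and $\Delta=2^{n-1}$, all $2^{n-1}$ subset sums are distinct and lie in $[\Delta-\delta_n,\Delta]=[0,2^{n-1}]$. This proves Theorem 5. □

## References

- Scott Aaronson and Avi Wigderson. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1):2, 2009.
- Dimitris Bertsimas, Danique de Moor, Dick den Hertog, and Federica Donnini. Signed budget uncertainty for robust mixed-integer optimization. Preprint, 2026.
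- Dimitris Bertsimas and Melvyn Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.
- Gordon H. Bradley. Transformation of integer programs to knapsack problems. *Discrete Mathematics*, 1(1):29–45, 1971.
- Alfonso Cevallos, Stefan Weltge, and Rico Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In *Proceedings of SODA*, 2018. arXiv:1712.02176.
- Michael Christ and Alexander Kiselev. Maximal functions associated to filtrations. *Journal of Functional Analysis*, 179(2):409–425, 2001.
- Václav Chvátal and Peter L. Hammer. Aggregation of inequalities in integer programming. *Annals of Discrete Mathematics*, 1:145–162, 1977.
- Friedrich Eisenbrand and Gennady Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5):564–568, 2006.
- Marc Goerigk and Stefan Lendl. Robust combinatorial optimization with locally budgeted uncertainty. *Open Journal of Mathematical Optimization*, 2:3, 2021.
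- Robert Hildebrand, Robert Weismantel, and Rico Zenklusen. Extension complexity lower bounds for mixed-integer extended formulations. In *Proceedings of SODA*, 2017. arXiv:1611.00707.
- Pavel Hrubeš and Navid Talebanfard. On the extension complexity of polytopes separating subsets of the Boolean cube. arXiv:2105.11996, 2021.
- Volker Kaibel and Stefan Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.
- R.B.O. Kerkkamp. Facility location models in emergency medical service: Robustness and approximations. Master's thesis, Delft University of Technology, 2014.
- László Lovász. *Combinatorial Problems and Exercises*. North-Holland, 1979.
- Miles Lubin, Juan Pablo Vielma, and Ilias Zadik. Mixed-integer convex representability. *Mathematics of Operations Research*, 47(1):720–749, 2022.
- Vitali D. Milman and Alain Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Advances in Mathematics*, 152(2):314–335, 2000.
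- Noam Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, volume 1, pages 301–315, 1993.
- Pierre-Louis Poirion, Vu Khac Ky, and Leo Liberti. On an optimal constraint aggregation method for integer programming and on an analytic expression of the number of integer points in a polytope. arXiv:1605.08742, 2016.
- Rolf Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.
- Hande Yaman. A note on robust combinatorial optimization with generalized interval uncertainty. *Open Journal of Mathematical Optimization*, 4:4, 2023.
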